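# On the Indices of Role Logic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kuncak and Rinard connect role logic to two-variable logic with counting, $C^2$, through a logic $I^2$ that uses only the de Bruijn indices 1 and 2. We determine what happens when $\{1,2\}$ is replaced by any fixed finite set of at least two indices. Throughout, predicates are unary or binary, equality and counting are available, and the vocabulary may grow with the formula.

Any two indices give exactly the expressive power of $C^2$, but at very different costs. Satisfiability and finite satisfiability are NEXPTIME-complete for $\{1,2\}$. We show that they are 2NEXPTIME-complete for every other consecutive pair, TOWER-complete for every non-consecutive pair, and undecidable for three or more indices. We give matching bounds on the size of translations into $C^2$. For every $k$, two sufficiently distant indices are non-elementarily more succinct than $k$ named variables. We also classify the index sets by expressive power, and prove that translating $C^2$ sentences into equivalent $I^2$ sentences requires exponential size.

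As an application, we raise the known succinctness gap between Voigt's separated two-variable fragment and two-variable logic from one exponential to a tower of linear height.

## 1 Introduction

**Variables as stack positions.** In de Bruijn notation a quantifier pushes an object onto a stack, and the index $\langle i\rangle$ denotes the $i$-th entry from the top. Kuncak and Rinard [10] build role logic on this notation. Their central theorem identifies four logics, among them the decidable fragment $RL^2$ of role logic, the logic $C^2$, and the logic $I^2$ whose only indices are $\langle1\rangle$ and $\langle2\rangle$.

**Names and indices.** That theorem suggests that bounding indices amounts to bounding variable names. However, names are interchangeable and indices are not: there is one logic with two names, but infinitely many with two indices. We therefore ask which index sets preserve the decidability, complexity and expressive power found in [10]. We also ask whether the one exponential step in that paper, the translation from $C^2$ to $I^2$, can be avoided.

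**The classification.** For a finite set $S$ of at least two positive integers, let $I^S$ be first-order logic with equality and counting, over unary and binary predicates, in which every index belongs to $S$. Define
$$m=m(S)=\frac{\max S-\min S}{\gcd\{i-\min S: i\in S\}}.$$
In the following table, $S$ is fixed, the vocabulary is part of the input, and $n$ is the size of a sentence.

| Index set | Satisfiability and finite satisfiability | Expressive power | Worst-case size in $C^2$ |
|---|---|---|---|
| $\{1,2\}$ (known [10, 12]) | NEXPTIME-complete | $C^2$ | linear |
| $\{i,i+1\}$, $i\ge2$ | 2NEXPTIME-complete | $C^2$ | $2^{\Theta(n)}$ |
| $\{i,j\}$, $j\ge i+2$ | TOWER-complete | $C^2$ | tower of height $\Theta(n)$ |
| three or more indices | undecidable | at least $C^m$, strictly below $C^{m+1}$ | no translation |

**Contributions.**

1. We determine the complexity of every pair of indices (Section 5). The pair chosen in [10] is the only one in NEXPTIME.
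2. We prove the size bounds in the table, and show that the exponential step in [10] is necessary. For every $k$, we extend the tower lower bound from $C^2$ to $C^k$ when the two indices are far enough apart (Section 6).
3. We show that two index sets have the same expressive power exactly when they have the same value of $m$ (Section 4).
4. We derive new lower bounds for the adjacent fragment with counting and for the separated two-variable fragment (Section 7).

## 2 Example

Suppose that clients issue requests and servers publish offers. We want every client to have a server that matches each of its requests with an offer of the same security status:
$$\forall c\,\exists s\,\forall r.\ \mathit{req}(c,r)\Rightarrow\exists o.\ \mathit{off}(s,o)\land(\mathit{Sec}(r)\Leftrightarrow \mathit{Sec}(o)).$$
Role logic writes $[\ ]$ for universal and $\{\ \}$ for existential quantification. With explicit indices, the requirement becomes
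$$[\{[\mathit{req}\langle3\rangle\langle1\rangle\Rightarrow\{\mathit{off}\langle3\rangle\langle1\rangle\land(\{\mathit{Sec}\langle3\rangle\}\Leftrightarrow \mathit{Sec}\langle1\rangle)\}]\}].$$
The innermost braces bind an unused variable, which moves $r$ from index 2 to index 3.

Only the indices 1 and 3 occur. The sentence follows two paths in alternation, one from the client and one from the server, and no atom connects the paths. We will see that the paths can be separated, which gives an equivalent $C^2$ sentence. We will also see that when requests and offers are nested to depth $h$, the size of that sentence must grow as a tower in $h$.

## 3 Logics with a Fixed Set of Indices

### 3.1 Syntax and Semantics

Structures are nonempty and interpret unary predicates $A$ and binary predicates $f$. Formulas are given by
$$F::=\mathit{true}\mid A\langle i\rangle\mid f\langle i\rangle\langle j\rangle\mid\langle i\rangle=\langle j\rangle\mid F\land F\mid\lnot F\mid\mathrm{card}^{\ge k}F\qquad(k\ge1).$$
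The formula $\mathrm{card}^{\ge k}F$ holds on a stack if at least $k$ objects make $F$ true when pushed. We put $\{F\}=\mathrm{card}^{\ge1}F$ and $[F]=\lnot\{\lnot F\}$. In a *sentence*, every index $i$ lies under at least $i$ quantifiers. The *size* of a formula is the number of nodes in its syntax tree plus the binary lengths of its thresholds $k$.

We write $I^k$ for $I^{\{1,\dots,k\}}$, and $C^k$ for counting logic with $k$ variable names. The notation $\mathcal L\le\mathcal L'$ means that every sentence of $\mathcal L$ has an equivalent in $\mathcal L'$, and $\equiv$ means inclusion both ways.

The *level* of a quantifier, and of its variable, is the number of quantifiers enclosing it. Naming each variable by its level modulo $k$ shows $I^k\le C^k$, with no change in size. A *vacuous* quantifier is an existential quantifier whose variable is unused. Inserting one and adjusting the indices preserves meaning.

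Let $t_0=2$ and $t_{h+1}=2^{t_h}$. We write $\log$ for the binary logarithm.

### 3.2 Results That We Use

**(F1)** Satisfiability and finite satisfiability of $C^2$, with thresholds in binary, are in NEXPTIME [12].

**(F2)** Both problems are undecidable for prenex $\forall\exists\forall$ sentences over unary and binary predicates [3, Chapter 3].

**(F3)** A *domino system* consists of a finite set of tiles, horizontal and vertical compatibility relations, and an initial tile. A *$K$-tiling* is a compatible tiling of the torus $\mathbb Z_K^2$ with the initial tile at $(0,0)$. Given a system and $n$ in unary, the existence of a $K$-tiling is 2NEXPTIME-hard for $K=2^{2^n}$, under polynomial reductions. It is TOWER-hard for $K=t_n$, under elementary reductions. This is the standard encoding of Turing machines [3, Section 6.1], with the input built into the tiles. For the class TOWER see [15].

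**(F4)** Fix a sufficiently large $c$. For all sufficiently large $N$, a Boolean circuit of unbounded fan-in and depth at most $\log\log N$ that detects $c$-cliques in $N$-vertex graphs has more than $N^{c/4}$ gates and wires. This is a weak form of Rossman's theorem [14]. We use it only in Theorem 12.

### 3.3 Spreading and Separating Indices

**Lemma 1.** For fixed $a,g\ge1$, sentences of $I^S$ translate with linear growth into $I^{S'}$, where $S'=\{a+g(i-1):i\in S\}$.

*Proof.* Insert $g-1$ vacuous quantifiers before each quantifier, and $a-1$ around each atom. ∎

The next lemma goes in the opposite direction. Its case split is the classical method of quantifier shifting, used in the same way by Voigt [18].

**Lemma 2.** Let $F$ be a sentence of size $n$ in which the indices of each binary atom differ by one of $0,g,2g,\dots,mg$. One can compute an equivalent $I^{m+1}$ sentence in which every atom other than $\mathit{true}$ contains $\langle1\rangle$. This takes time $t_{O(n)}$ in general, and $2^{O(n)}$ if $g=1$.

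*Proof.* Name the variables of level $\ell$ by $x_\ell$. For $\ell\ge-g$, let the sets $\mathcal K_\ell$ be the least sets closed under Boolean operations such that $\mathcal K_\ell$ contains:

- $\mathit{true}$ and the atoms of $F$ whose variable of greatest level is $x_\ell$;
- the formulas $\exists^{\ge k}x_{\ell+g}.\,G$ with $G\in\mathcal K_{\ell+g}$.

The free variables of a member of $\mathcal K_\ell$ are among $x_\ell,x_{\ell-g},\dots$. For $\ell<0$ it is therefore a sentence, and its nested quantifiers bind $x_{\ell+g},x_{\ell+2g},\dots$ in that order. Each atom lies directly under the binder of its deepest variable. In de Bruijn notation, the atom thus contains $\langle1\rangle$ and no index above $m+1$.

It suffices to show that a subformula of $F$ under $q$ quantifiers is equivalent to a Boolean combination of members of the sets $\mathcal K_\ell$ with $\ell<q$. Atoms and Boolean operations are immediate. Consider $\exists^{\ge k}x_q.\,G$. By induction, $G$ is a Boolean combination of members of $\mathcal K_q$ and of formulas $G_1,\dots,G_p$ from lower sets. The variable $x_q$ is not free in any $G_i$, so
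$$\exists^{\ge k}x_q.\,G\ \Longleftrightarrow\bigvee_{\beta\in\{0,1\}^p}\Big(\bigwedge_iG_i^{\beta_i}\ \land\ \exists^{\ge k}x_q.\,G_\beta\Big).\tag{1}$$
Here $G_i^1=G_i$, $G_i^0=\lnot G_i$, and $G_\beta$ results from replacing each $G_i$ by the truth value $\beta_i$. Since $G_\beta\in\mathcal K_q$, the last conjunct belongs to $\mathcal K_{q-g}$. Each quantifier costs one exponential, which gives the general bound.

For $g=1$ we work from the top down. A quantifier *owns* an atom occurrence if it binds the deepest variable of that occurrence. Let $\sigma$ assign truth values to the occurrences owned by the quantifiers enclosing a subformula $G$. Define $T(G,\sigma)$ by reading atoms from $\sigma$, commuting with Boolean operations, and putting
$$T(\exists^{\ge k}x.\,G,\sigma)=\exists^{\ge k}x.\bigvee_\beta\big(\chi_\beta\land T(G,\sigma\cup\beta)\big).$$
Here $\beta$ ranges over assignments to the occurrences owned by this quantifier, and $\chi_\beta$ is the conjunction of literals asserting $\beta$. By induction, $T(G,\sigma)$ agrees with $G$ whenever $\sigma$ is correct. Each pair of a subformula occurrence and an assignment is visited at most once, so $T(F,\emptyset)$ has size $O(n^22^n)$. ∎

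### 3.4 Cursors

A *cursor formula* has variables $u,v,\dots$, called cursors. It is built from $\mathit{true}$ and unary atoms using Boolean operations, ordinary quantifiers, and the operator
$$\Diamond^f_uG\ =\ \exists u'.\ f(u,u')\land G[u:=u'],$$
which moves $u$ along an $f$-edge. We put $\Box^f_u=\lnot\Diamond^f_u\lnot$.

**Lemma 3.** Fix $d\ge1$. Sentences with at most $d$ cursors translate with linear growth into $I^{\{1,d+1\}}$. Moreover, $C^d\le I^{d+1}$.

*Proof.* Begin with $d$ existential quantifiers. We keep the current values of the variables $u_0,\dots,u_{d-1}$ in the top $d$ stack entries, with $u_i$ at a level congruent to $i$ modulo $d$. The initial values do not affect a sentence.

The context $\{\langle1\rangle=\langle d+1\rangle\land\cdots\}$ pushes a copy of the oldest of these entries and changes no value. With fewer than $d$ such steps, we can make any variable the newest or the oldest.

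To test $A(u)$, make $u$ the newest and test $A\langle1\rangle$. To quantify $u$, make it the oldest and then quantify. Directly under that quantifier, the old and new values of $u$ are $\langle d+1\rangle$ and $\langle1\rangle$. Adding the conjunct $f\langle d+1\rangle\langle1\rangle$ therefore gives $\Diamond^f_u$.

For $C^d$, treat quantifiers in the same way and read atoms directly from the top $d$ entries. ∎

## 4 Index Sets and their Expressive Power

**Theorem 4.** Let $S$ be a finite set of at least two indices, and let $m=m(S)$.

1. $I^S\equiv I^{m+1}$, by computable translations.
2. $C^m\le I^{m+1}\le C^{m+1}$. The second inclusion is an equivalence for $m=1$ and is strict for $m\ge2$.
3. For another such set $S'$, we have $I^S\le I^{S'}$ if and only if $m(S)\le m(S')$.

*Proof of part 1.* Let $a=\min S$, and let $g$ be the gcd in the definition of $m$. Lemma 2 gives $I^S\le I^{m+1}$.

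For the converse, put $D=\{(i-a)/g:i\in S,\ i>a\}$. Then $m\in D$ and $\gcd D=1$. By Lemma 1, it suffices to use only the indices $1$ and $1+d$ with $d\in D$. By Lemma 2, we need only express atoms on $\langle1\rangle$ and $\langle1+e\rangle$, where $0<e<m$.

Choose a shortest sequence $d_1,\dots,d_r\in D$ such that $m$ divides $e+d_1+\dots+d_r$. Let the two arguments of the atom have levels $\ell$ and $\ell-e$. Add existential quantifiers at levels $\ell+1,\dots,\ell+d_1+\dots+d_r$, with the following conjuncts:

- at level $\ell+d_1+\dots+d_i$, for $1\le i<r$, assert $\langle1\rangle=\langle1+d_i\rangle$;
- at each new level congruent to $\ell-e$ modulo $m$, assert $\langle1\rangle=\langle1+m\rangle$.

By minimality of the sequence, no level receives both conjuncts. The conjuncts thus form two disjoint chains of copies. Under the last quantifier, $\langle1+d_r\rangle$ holds the original $\langle1\rangle$, and $\langle1\rangle$ holds the original $\langle1+e\rangle$. We test the atom there.

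*Proof of part 2.* We have shown both inclusions, and $I^2\equiv C^2$ is from [10]. For $m\ge2$ we use the construction of Cai, Fürer and Immerman [4].

Take a graph with $m+1$ *hubs*, one of them called $w_0$. Join every two hubs by $m+1$ paths of length two, whose midpoints we call *links*. For $b\in\{0,1\}$, the structure $M_b$ consists of the pairs $(v,\alpha)$, where $v$ is a vertex and $\alpha$ assigns bits to the edges at $v$. The sum of these bits modulo 2 must be $b$ if $v=w_0$, and 0 otherwise. The predicate $P_v$ holds of the pairs with first component $v$. The predicate $f$ relates pairs at adjacent vertices that agree on their common edge.

Let $\Phi$ say that we can choose one object from each $P_v$ so that choices at adjacent vertices are $f$-related. The zero assignments satisfy $\Phi$ in $M_0$. In $M_1$ it fails: the chosen bits would have an odd sum, although every edge is counted twice. We can write $\Phi$ with $m+1$ names. First choose the objects at the hubs. Then, for each link separately, reuse the name of a hub not adjacent to it.

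We show that $I^{m+1}$ cannot distinguish $M_0$ from $M_1$. A walk from $w_0$ to a hub $w$ defines an isomorphism $M_0\setminus P_w\to M_1\setminus P_w$, which flips the bits of the edges traversed an odd number of times. Call it a *$w$-twist*. Two stacks of equal length *match* if a twist maps the top $m$ entries of the first to those of the second (all entries, if there are fewer).

We claim that matching stacks agree on every $I^{m+1}$ formula $\mathrm{card}^{\ge k}G$. By induction, it suffices to find a bijection $M_0\to M_1$ with this property: after corresponding objects are pushed, the stacks match and their top $m+1$ entries satisfy the same atoms.

Suppose that the stacks match by the $w$-twist $\pi$. Outside $P_w$, use $\pi$. For $P_w$, choose a hub $w'\ne w$ such that $P_{w'}$ contains none of the top $m-1$ entries. Choose a link $v$ between $w$ and $w'$ such that $P_v$ contains none of the top $m$ entries. Extending the walk through $v$ gives a $w'$-twist $\pi'$, which we use on $P_w$.

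The two twists agree on the old top $m-1$ entries, so the new stacks match. They also agree on the old $m$-th entry, unless it lies in $P_{w'}$. In that case the entry is distinct from the pushed object and unrelated to it in both structures, because hubs are not adjacent. Atoms among the old entries are preserved by $\pi$. This proves the claim, which we apply to the empty stacks.

*Proof of part 3.* For $m\ge2$, part 2 gives $I^{m+1}<C^{m+1}\le I^{m+2}$. Also $I^2<I^3$, since $I^3$ detects triangles, whereas $C^2$ cannot distinguish a hexagon from two triangles. Now apply part 1. ∎

**Corollary 5.** If $|S|\ge3$, satisfiability and finite satisfiability of $I^S$ are undecidable. Every first-order sentence over unary and binary predicates has an equivalent that uses only three distinct indices.

*Proof.* If $|S|\ge3$, then $m(S)\ge2$, so $I^3$ translates effectively into $I^S$. The sentences in (F2) belong to $I^3$. For the second claim, $C^m\le I^{\{1,2,m+1\}}$ for all $m\ge2$. ∎

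## 5 Pairs of Indices and their Complexity

### 5.1 Consecutive Indices

The logic $I^{\{2,3\}}$ can store a number of exponential length in the edges leaving an object. The difficulty is to compare the numbers at two objects. Our encoding never tests them for equality. It only certifies that they differ, by writing a bit position on the pair of objects. A counting argument then forces every number to occur.

**Theorem 6.** For every $i\ge2$, satisfiability and finite satisfiability of $I^{\{i,i+1\}}$ are 2NEXPTIME-complete.

*Proof.* The upper bound follows from Lemma 2 with $g=m=1$, and (F1). By Lemma 1, it suffices to prove hardness for $\{2,3\}$.

Each axiom below has quantifier depth at most three, and no atom combines the variables of levels 0 and 2. Such a sentence enters $I^{\{2,3\}}$ when we put one vacuous quantifier around each atom containing $\langle1\rangle$.

Fix a domino system and $n\ge1$. Let $N=2^n$ and $K=2^N$. We use $n$ unary predicates to give each object $z$ an *address* $\mathit{ad}(z)\in\{0,\dots,N-1\}$. Equality and successor of addresses have quantifier-free definitions of polynomial size that use only unary atoms. A *cell* is an object with address $N-1$.

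**Many cells.** We require that:

- at least four objects have address 0;
- every object with address $p<N-1$ has at least four $\mathit{child}$-successors with address $p+1$;
- every object has at most one $\mathit{child}$-predecessor.

Then at least $4^{p+1}$ objects have address $p$. Hence every address occurs, and there are at least $4^N=K^2$ cells.

**Coordinates.** For each of four binary predicates $U\in\{X,X^+,Y,Y^+\}$, require
$$\forall v\,\forall w\,\forall z.\ \mathit{ad}(v)=\mathit{ad}(z)\Rightarrow(U(w,v)\Leftrightarrow U(w,z)).$$
This defines a number $U[w]\in\mathbb Z_K$ whose bit $p$ is the value of $U(w,z)$ for any $z$ with address $p$.

For $U\in\{X,Y\}$, let $c(w,z)$ be the exclusive or of $U(w,z)$ and $U^+(w,z)$. Require
$$\forall w\,\forall z.\ \mathit{ad}(z)=0\Rightarrow c(w,z),$$
$$\forall v\,\forall w\,\forall z.\ \mathit{ad}(z)=\mathit{ad}(v)+1\Rightarrow\big(c(w,z)\Leftrightarrow(c(w,v)\land U(w,v))\big).$$
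These are the carry equations for $U^+[w]=U[w]+1$ modulo $K$.

**Certificates of difference.** Consider each pair $(U,W)$ among $(X,X)$, $(Y,Y)$, $(X^+,X)$ and $(Y^+,Y)$. Introduce fresh binary predicates $\mathit{ne}_{U,W}$ and $b$. Introduce $n$ more that assign an address $\mathit{pos}(v,w)$ to each ordered pair of objects. Require
$$\forall v\,\forall w\,\forall z.\ \mathit{ne}_{U,W}(w,v)\land\mathit{ad}(z)=\mathit{pos}(w,v)\Rightarrow(U(w,z)\Leftrightarrow b(w,v)),$$
$$\forall v\,\forall w\,\forall z.\ \mathit{ne}_{U,W}(v,w)\land\mathit{ad}(z)=\mathit{pos}(v,w)\Rightarrow(W(w,z)\Leftrightarrow\lnot b(v,w)).$$
Suppose that $\mathit{ne}_{U,W}(o,o')$ holds. By the first axiom, bit $\mathit{pos}(o,o')$ of $U[o]$ is $b(o,o')$. By the second, the same bit of $W[o']$ has the opposite value. Thus $U[o]\ne W[o']$.

**The torus.** For distinct cells $v,w$, require $\mathit{ne}_{X,X}(v,w)\lor\mathit{ne}_{Y,Y}(v,w)$. The map $w\mapsto(X[w],Y[w])$ is then injective on cells. Since there are at least $K^2$ cells, it is a bijection onto $\mathbb Z_K^2$.

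**Tiles.** Every cell carries exactly one tile predicate. A cell with no $X$-successor and no $Y$-successor carries the initial tile. For all cells $v,w$, require:

- $\mathit{ne}_{X^+,X}(v,w)$, or $\mathit{ne}_{Y,Y}(v,w)$, or their tiles are horizontally compatible;
- $\mathit{ne}_{X,X}(v,w)$, or $\mathit{ne}_{Y^+,Y}(v,w)$, or their tiles are vertically compatible.

If $w$ is the right neighbour of $v$, both certificates in the first clause are impossible, so the tiles are compatible. The vertical case is the same. Every model therefore gives a $K$-tiling.

Conversely, take a $K$-tiling. Use four complete 4-ary trees with $N$ levels, and distribute the coordinates and tiles over their $K^2$ leaves. Give the other objects the coordinates $(0,0)$, and define $X^+,Y^+$ by incrementing. Let $\mathit{ne}_{U,W}(o,o')$ hold exactly when $U[o]\ne W[o']$. Choose a differing position for $\mathit{pos}(o,o')$, and let $b(o,o')$ be that bit of $U[o]$. This is a finite model. The axioms can be constructed in polynomial time, so (F3) applies. ∎

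### 5.2 Non-Consecutive Indices

With two cursors we can compare numbers recursively, using a nested encoding in the style of [6, 7, 13].

**Theorem 7.** For all $j\ge i+2$, satisfiability and finite satisfiability of $I^{\{i,j\}}$ are TOWER-complete. Hardness holds already for sentences with two cursors.

*Proof.* The upper bound follows from Lemma 2 with $g=j-i$ and $m=1$, and (F1). By Lemmas 3 and 1, it suffices to prove hardness with two cursors $u,v$. Fix a domino system and $h\ge1$, and let $K=t_h$.

**Fields.** A *field of height 0* is a unary predicate $U$, with value $U[o]\in\{0,1\}$. For each $r<h$ we use two fields $E_r,E_r^+$ of height $r$. A *field of height $r+1$* is a binary predicate $U$. Its value $U[o]<t_{r+1}$ is the number whose 1-bits have the positions
$$\{E_r[o']:U(o,o')\}.$$
At height $h$ we use the fields $X,X^+,Y,Y^+$.

For fields of equal height, the condition $U[u]=W[v]$ is expressed by a cursor formula. At height 0 it is $U(u)\Leftrightarrow W(v)$. At height $r+1$ it is
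$$\Box^U_u\Diamond^W_v(E_r[u]=E_r[v])\ \land\ \Box^W_v\Diamond^U_u(E_r[u]=E_r[v]).$$
The condition $U[u]=0$ is $\lnot U(u)$ at height 0, and $\lnot\Diamond^U_u\mathit{true}$ otherwise. For $U$ of height $r+1$ and $W$ of height $r$, the formula
$$\mathit{bit}(U,W)=\Diamond^U_u(E_r[u]=W[v])$$
says that bit $W[v]$ of $U[u]$ is 1. All these formulas have size $2^{O(h)}$.

**Counters.** Require $\forall u.\,E_0^+(u)\Leftrightarrow\lnot E_0(u)$. For every $r<h$, require
$$\exists u.\,E_r[u]=0,\qquad\forall u\,\exists v.\,E_r^+[u]=E_r[v].\tag{2}$$
For each pair $U,U^+$ of height $r+1$, let $c(W)$ be the exclusive or of $\mathit{bit}(U,W)$ and $\mathit{bit}(U^+,W)$. For all $u,v$, require
$$E_r[v]=0\Rightarrow c(E_r),\qquad E_r^+[v]\ne0\Rightarrow\big(c(E_r^+)\Leftrightarrow(c(E_r)\land\mathit{bit}(U,E_r))\big).\tag{3}$$
Suppose that $E_r^+=E_r+1$ modulo $t_r$ at every object. By (2), $E_r$ takes all values below $t_r$. Then (3) states all the carry equations for $U^+=U+1$ modulo $t_{r+1}$. By induction, $X^+=X+1$ and $Y^+=Y+1$ modulo $K$.

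**Tiles.** Define
$$\mathit{right}=(X^+[u]=X[v]\land Y[u]=Y[v]),\qquad \mathit{up}=(X[u]=X[v]\land Y^+[u]=Y[v]).$$
Every object carries exactly one tile, and some object with coordinates $(0,0)$ carries the initial tile. Require $\forall u\exists v.\,\mathit{right}$ and $\forall u\exists v.\,\mathit{up}$. For all $u,v$, require horizontal compatibility if $\mathit{right}$ holds, and vertical compatibility if $\mathit{up}$ holds.

In any model, all coordinate pairs occur. Choosing one object for each pair, with the initial tile at the origin, gives a $K$-tiling.

Conversely, a $K$-tiling gives a model on $\mathbb Z_K^2$. Let $X[o],Y[o]$ be the coordinates of $o$, let $E_r[o]=X[o]\bmod t_r$, and obtain the remaining values by incrementing. Each $E_r$ takes all its possible values. We can therefore realize a field $U$ of height $r+1$ by letting $U(o,o')$ hold when bit $E_r[o']$ of $U[o]$ is 1. The reduction takes exponential time, so (F3) applies. ∎

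## 6 Translations and their Size

The lower bounds in this section use only finite structures. They hold even if a translation need only be correct on those.

### 6.1 Labels

Let $\Psi$ be a $C^2$ sentence with distinct quantified subformulas $\theta_1,\dots,\theta_q$, and let $k_j$ be the threshold of $\theta_j$. We regard $\theta_j$ as a property of the variable that it does not bind. The *label* of an object records which of these $q$ properties it has.

Now take an arbitrary assignment of labels. Call $o'$ a *$j$-witness* of $o$ if the body of $\theta_j$ holds with $o'$ as the bound variable and $o$ as the other, when its maximal quantified subformulas are read from the labels. The assignment is *consistent* if bit $j$ at $o$ is 1 exactly when $o$ has at least $k_j$ such witnesses. By induction on subformulas, the true labelling is the only consistent one. The label of any one object determines the value of $\Psi$.

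The *kind* of an object consists of its atomic type and its label. If $\Psi$ comes from $I^2$, its bound names alternate, so witnessing does not depend on the label of $o$. In this case we let the kind be the atomic type alone.

Suppose that $\Psi$ holds in each member $L_p+R_p$ of a family of disjoint unions. The *record* of $p$ has one entry for each half, each $j$ and each kind. The entry counts, up to a maximum of $k_j$, the objects in that half that would be $j$-witnesses of an object of that kind in the other half.

**Lemma 8.** If $p$ and $p'$ have the same record, then $\Psi$ holds in $L_p+R_{p'}$.

*Proof.* Give each half the labels from its original union. Every object keeps its witnesses in its own half. The capped number of its witnesses in the other half is unchanged. The labelling is therefore consistent, and $\Psi$ keeps its value. ∎

### 6.2 From $C^2$ to $I^2$

Kuncak and Rinard can avoid their exponential step by adding predicates and preserving only satisfiability. We show that it cannot be avoided if equivalence is required. The sentence we use adapts those of [5, 11].

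**Theorem 9.** Over unbounded vocabularies, the worst-case size of the smallest $I^2$ equivalent of a $C^2$ sentence of size $n$ is $2^{\Theta(n)}$.

*Proof.* For the upper bound, consider $\exists^{\ge k}y.\,G$. Apply the case split (1) to the maximal quantified subformulas of $G$ that bind $y$ again. Then treat all the maximal quantified subformulas recursively. If the part outside these subformulas has size $n_0$, the split makes at most $2^{n_0}$ copies. These parts are disjoint, so no node is copied more than $2^n$ times. The bound names in the result alternate.

For the lower bound, let $G_i(x)=\exists y.\,f(x,y)\land A_i(y)$, and let $G_i(y)$ be the same formula with the names exchanged. The sentence
$$\forall x.\ \mathit{Left}(x)\Rightarrow\exists y.\ \mathit{Right}(y)\land\bigwedge_{i=1}^n(G_i(x)\Leftrightarrow G_i(y))$$
has size $O(n)$.

For a family $P$ of subsets of $\{1,\dots,n\}$, let $L_P$ contain $n$ markers, the $i$-th satisfying $A_i$. For each set in $P$, add a $\mathit{Left}$ object with $f$-edges to the markers of its members. Define $R_P$ in the same way with $\mathit{Right}$. The sentence holds in $L_P+R_Q$ exactly when $P\subseteq Q$.

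By Lemma 8, an equivalent $I^2$ sentence must give different records to all $2^{2^n}$ families. There are $n+2$ kinds, and each entry has at most $2^n+n+1\le2^{n+1}$ possible values. Hence $2q(n+2)(n+1)\ge2^n$. ∎

### 6.3 From Consecutive Indices to $C^2$

**Theorem 10.** Fix $i\ge2$. Over unbounded vocabularies, the worst-case size of the smallest $C^2$ equivalent of an $I^{\{i,i+1\}}$ sentence of size $n$ is $2^{\Theta(n)}$.

*Proof.* Lemma 2 gives the upper bound. For the lower bound, use $n$-bit addresses and the sentence
$$\Phi=\forall v\,\forall w.\ f_1(w,v)\Rightarrow\exists z.\ f_2(w,z)\land\mathit{ad}(z)=\mathit{ad}(v).$$
As in Theorem 6, it has an equivalent of size $O(n)$ in $I^{\{i,i+1\}}$.

Take disjoint sets $Z_1,Z_2$, each with one object for every address. For each set $P$ of addresses, add an object $w_P$ with address 0. For $r=1,2$, give it $f_r$-edges to the objects of $Z_r$ whose addresses lie in $P$. This structure satisfies $\Phi$.

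Let $\Psi$ be a $C^2$ equivalent. Associate with $P$ the label of $w_P$ and, for each $j$, the number of its $j$-witnesses in $Z_2$. There are at most $2^{q(n+2)}$ possibilities. If $q(n+2)<2^n$, two sets $P\ne Q$ have the same data.

Exchange the $f_2$-edges of $w_P$ and $w_Q$. These two objects exchange their witnesses in $Z_2$, which preserves their counts. An object of $Z_2$ sees two objects of the same kind trade places. No other pair changes. The old labelling is still consistent, so $\Psi$ still holds. But $\Phi$ now requires both $P\subseteq Q$ and $Q\subseteq P$, a contradiction. ∎

### 6.4 From Non-Consecutive Indices to $C^2$ and $C^k$

We use the iterated families of half-size subsets from [18]. Let $\mathcal A_0$ have eight members, and let $\mathcal A_{r+1}$ consist of the subsets of $\mathcal A_r$ with exactly half its members. All these families have even size, and $|\mathcal A_{r+1}|\ge2^{|\mathcal A_r|/2}$. By induction, $|\mathcal A_r|\ge4t_r$.

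The structure $H_h$ is the disjoint union of $\mathcal A_0,\dots,\mathcal A_h$, with $f$-edges from each set to its members. The objects of $\mathcal A_0$ carry the eight combinations of three predicates $A_1,A_2,A_3$. Define
$$\mathit{sim}_0(u,v)=\bigwedge_{i=1}^3(A_i(u)\Leftrightarrow A_i(v)),\qquad\mathit{sim}_{r+1}(u,v)=\Box^f_u\Diamond^f_v\,\mathit{sim}_r(u,v).$$
The formula $\mathit{sim}_r$ has size $O(r)$. On $\mathcal A_r$ it expresses equality, even when its arguments lie in different copies of $H_h$. Indeed, by induction $\mathit{sim}_{r+1}$ expresses inclusion between two sets of the same size.

**Theorem 11.** Fix $j\ge i+2$. The worst-case size of the smallest $C^2$ equivalent of an $I^{\{i,j\}}$ sentence of size $n$ is $t_{\Theta(n)}$. The lower bound holds for sentences with two cursors over a fixed vocabulary.

*Proof.* Lemma 2 gives the upper bound. Consider
$$\exists u\,\exists v.\ \mathit{Left}(u)\land\mathit{Right}(v)\land\mathit{sim}_h(u,v).$$
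By Lemmas 3 and 1, this has an equivalent of size $O(h)$ in $I^{\{i,j\}}$.

For $p\in\mathcal A_h$, let $L_p$ and $R_p$ be copies of $H_h$ with $p$ marked $\mathit{Left}$ and $\mathit{Right}$, respectively. The sentence holds in $L_p+R_{p'}$ exactly when $p=p'$. By Lemma 8, an equivalent $C^2$ sentence gives at least $t_h$ different records.

If that sentence has size $s$, then $q\le s$, there are at most $32\cdot2^s$ kinds, and each entry has at most $2^s$ values. The number of records is at most $2^{64s^22^s}\le2^{2^{3s+6}}$. Hence $3s+6\ge t_{h-2}$. ∎

No fixed number of variable names gives short translations for all pairs of indices.

**Theorem 12.** For every $k$ there is a $d$ with the following property. If $j-i\ge d$, then $I^{\{i,j\}}$ has sentences $\Phi_h$ of size $O(h)$, over a fixed vocabulary, whose $C^k$ equivalents have size greater than $t_{h-3}$ for all large $h$.

*Proof.* Choose $c\ge8k+24$ large enough for (F4), and let $d=c+1$. Let $\Phi_h$ be the translation, by Lemmas 3 and 1, of the cursor sentence
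$$\exists u_1\cdots\exists u_c.\ \bigwedge_a\mathit{Vertex}(u_a)\land\bigwedge_{a<b}\exists v.\big(\mathit{Edge}(v)\land\Diamond^{f_1}_v\mathit{sim}_h(v,u_a)\land\Diamond^{f_2}_v\mathit{sim}_h(v,u_b)\big).$$

Put $N=|\mathcal A_h|$. In $H_h$, mark the members of $\mathcal A_h$ with $\mathit{Vertex}$. For each ordered pair of distinct vertices, add an object with an $f_1$-edge to the first and an $f_2$-edge to the second. The structure has $M$ objects, where $N\le M\le2N^2$. Encode a graph on $\mathcal A_h$ by marking its pairs with $\mathit{Edge}$. Then $\Phi_h$ holds exactly when the graph has a $c$-clique.

Suppose that $\Phi_h$ has a $C^k$ equivalent of size $s\le\log\log\log N$. We turn it into a circuit whose inputs are the edges of the graph. There is one output gate for each subformula and each of the $M^k$ assignments. A counting quantifier must test whether at least $r$ of $M$ inputs are true, where $r\le2^s\le\log\log N$.

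For this test we use colour coding [1]. A random colouring with $r$ colours is injective on a given $r$-set with probability $r!/r^r\ge e^{-r}$. By a union bound, some family of $O(e^rr\log M)$ colourings contains an injective colouring for every $r$-set. The test asks whether, for some colouring in the family, every colour contains a true input. For large $h$, this takes depth three and size at most $M^2$.

The whole circuit has depth $O(s)$ and size $O(sM^{k+2})$. For large $h$, these are at most $\log\log N$ and $N^{2k+5}$, contradicting (F4). Thus $s>\log\log\log N\ge t_{h-3}$. ∎

## 7 Applications

### 7.1 The Adjacent Fragment with Counting

Consider the adjacent fragment of Bednarczyk, Kojelis and Pratt-Hartmann [2] in index-normal form, where nested quantifiers bind $x_1,x_2,\dots$ in order. Over unary and binary predicates, adjacency says that the two variables of an atom are equal or consecutive.

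**Corollary 13.** For index-normal adjacent sentences with equality and counting over unary and binary predicates, satisfiability and finite satisfiability are 2NEXPTIME-complete. Hardness holds with three variables.

*Proof.* Lemma 2 with $g=m=1$ applies however many variables occur, and (F1) gives the upper bound. The axioms in Theorem 6 are adjacent and have three variables. ∎

Thus the third variable costs one exponential, and further variables do not change the complexity class. The arity restriction matters: without it, finite satisfiability is undecidable already with three variables [9].

### 7.2 The Separated Two-Variable Fragment

In Voigt's fragment $\mathrm{SFO}^2$, the variables are divided into pairs, and each atom takes its variables from one pair. Voigt translates this fragment into two-variable logic $\mathrm{FO}^2$ and proves an exponential lower bound on the translation [18, Theorem 9.5].

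**Corollary 14.** There are equality-free $\mathrm{SFO}^2$ sentences of size $O(h)$, with four variables and a fixed vocabulary, whose equivalents in $C^2$, and hence in $\mathrm{FO}^2$, have size at least $(t_{h-2}-6)/3$. Satisfiability of four-variable $\mathrm{SFO}^2$ is TOWER-hard. For every $k$, the full fragment $\mathrm{SFO}^2$ is non-elementarily more succinct than $C^k$.

*Proof.* Give each cursor its own pair of names, and alternate between them when it moves. This turns a cursor sentence into an equality-free $\mathrm{SFO}^2$ sentence of linear size. Apply this to the sentences in Theorems 11, 7 and 12. ∎

## 8 Related Work

The logic $I^2$ is due to Kuncak and Rinard [10]. We know of no earlier study of other index sets. Our upper bounds rest on the decidability and complexity of $C^2$ [8, 12]. The use of a tree to force doubly exponentially many objects goes back to [8]. The certificates in Theorem 6 implement the standard nondeterministic communication protocol for non-equality.

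Voigt [18] and Bednarczyk, Kojelis and Pratt-Hartmann [2] prove collapses to $\mathrm{FO}^2$ that are counting-free counterparts of the case $m=1$ of Lemma 2. Voigt also proves non-elementary gaps for several separated fragments other than $\mathrm{SFO}^2$. The non-elementary lower bound for the fluted fragment [13] uses predicates of growing arity, whereas ours uses binary predicates. Closest in method to Theorems 7 and 11 are the lower bounds of Göller, Jung and Lohrey [7] for product modal logics and Feferman–Vaught decompositions.

Etessami, Vardi and Wilke [5], and Lutz, Sattler and Wolter [11], prove exponential gaps between $\mathrm{FO}^2$ and temporal or modal logics. Theorem 9 allows arbitrary counting in the target logic. Vinall-Smeeth [17] proves an exponential gap between $k+1$ and $k$ variables. Uezato and Nakamura [16] prove exponential gaps from three-variable logic to the calculus of relations and to $\mathrm{FO}^2$. Theorem 12 uses more variables than these results, but its gap is a tower and its properties are definable in $C^2$.

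Zhang et al. [19] separate local variants of the Weisfeiler–Leman algorithm from the full algorithm. The strict inclusion in Theorem 4 is a logical counterpart of that separation, and we do not claim the underlying phenomenon as new. The new part of that theorem is the reduction of an arbitrary index set to the number $m(S)$.

## 9 Conclusions

Over unary and binary predicates, the decidability theorem of Kuncak and Rinard extends to every pair of indices and to no larger set. Their NEXPTIME bound extends to no other pair. Their equivalence between two indices and two names has an unavoidable exponential cost, and the analogous equivalence $I^k\equiv C^k$ fails for every $k\ge3$.

We have not determined the complexity of each pair over a fixed vocabulary, or the least distance $d$ for which Theorem 12 holds.
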